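\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem*{theorem}{Theorem}

\newcommand{\xxi}{\boldsymbol{\xi}}
\newcommand{\eeta}{\boldsymbol{\eta}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Sigx}{\boldsymbol{\Sigma}_\xi}
\newcommand{\Sige}{\boldsymbol{\Sigma}_\eta}
\newcommand{\Sigy}{\boldsymbol{\Sigma}_y}
\newcommand{\fp}{\mathbf{f}'}
\newcommand{\fpT}{\mathbf{f}'^{\,T}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\mathrm{Var}}

\date{}

\begin{document}

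\begin{flushleft}
{\Large\textbf{Optimal information propagation through noisy linear circuits, from a single variance}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
Two neural populations can encode the same amount of information about a stimulus and yet pass on very different amounts. For circuits with linear gain functions and additive noise, Zylberberg, Pouget, Latham and Shea-Brown found the largest linear Fisher information that can reach a second layer when the information in the first is fixed. They also found a family of covariance matrices that achieve it. Here we give a short proof of their result, for a scalar stimulus and nonsingular downstream noise that is uncorrelated with the upstream noise. The proof compares the errors of three linear decoders: one facing the upstream noise, one facing the downstream noise, and one facing both. The variance of the third error minus the first two is exactly the excess of the inverse output information over its optimal value. The bound follows at once, and the optimal covariances turn out to be the positive semi-definite solutions of one linear equation. Singular covariances, including pure differential correlations, are covered by the same argument.

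\section*{Author Summary}
A sensory signal picks up noise at each stage of processing. One might hope that the error in reading it out at the end is just the sum of the errors that each stage would cause by itself. For a two-layer linear circuit this is the best case, and it occurs exactly when one readout suits both sources of noise. We turn this observation into a calculation of a few lines, which recovers a known theorem about the patterns of variability that transmit information best.

\section{Introduction}

The information carried by a population of neurons depends on how their trial-to-trial fluctuations are correlated~\cite{abbott99,averbeck06,moreno14}. So does the fraction of that information that survives the next stage of processing. This raises a question: among populations with the same tuning curves and the same information, which ones transmit the most?

Zylberberg et al.~\cite{zyl17} answered this question for two-layer circuits with linear gain functions. Their main result (Sec.~2.4 of~\cite{zyl17}) is that the output information is at most $I_x/(1+I_x/I_\eta)$, where $I_x$ is the input information and $I_\eta$ is the output information for a noiseless input. The maximum is reached by a family of covariances running from differential correlations~\cite{moreno14} to a covariance matched to the downstream noise. Only differential correlations are optimal whatever the downstream circuit. The derivation uses Lagrange multipliers on the space of covariance matrices, together with repeated applications of the Woodbury identity.

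The upper bound has a longer history outside neuroscience. For identity weights and nonsingular covariances it is, after a change of basis, Bergstr\"om's matrix inequality~\cite{bergstrom49}, a relative of Stam's inequality for Fisher information~\cite{stam59,fradelizi25}. It can be derived from Gaussian entropies~\cite{dembo91} or from an inequality for inverse quadratic forms~\cite{marcus67}. The shortest earlier proof we know is Bellman's~\cite{bellman55}, which first represents inverse information as a constrained minimum. Closest to our argument is the work of Kagan and colleagues on Pitman estimators~\cite{kagan02,kagan13}. Using the optimality and uniqueness of those estimators, they show that estimation variance is superadditive over independent noise sources, with equality exactly when the estimators themselves add (Sec.~3 of~\cite{kagan13}).

We also compare one estimator with the sum of two others, but we skip the optimization step and simply expand the variance of the difference. Every term is evaluated by the same substitution. For the linear model specified below, this gives the bound, its exact deficit, and all cases of equality. The proof uses none of the results cited above.

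\section{Results}

\subsection{Problem formulation: two layers with linear gain}
\label{sec:setup}

We use the model of~\cite{zyl17}. A scalar stimulus $s$ evokes responses
\begin{equation}
\mathbf{x}=\mathbf{f}(s)+\xxi,
\qquad
\mathbf{y}=\WW\mathbf{x}+\eeta
\end{equation}
in the first and second layers. The slope of the linear gain function is absorbed into the weight matrix $\WW$, which may have any shape and rank. The noise vectors $\xxi$ and $\eeta$ have mean zero and are uncorrelated with each other; they need not be Gaussian. The covariance $\Sigx$ of $\xxi$ is positive semi-definite, and the covariance $\Sige$ of $\eeta$ is positive definite. We fix $s$, write $\fp=\fp(s)$, and assume $\WW\fp\neq0$, since otherwise no linear Fisher information is transmitted for any $\Sigx$.

A response with signal direction $\hh\ne0$ and noise covariance $\Sig$ has linear Fisher information $I=\hh^T\Sig^{-1}\hh$ and linear decoder $\dd=\Sig^{-1}\hh/I$. Written without the inverse, these definitions are
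\begin{equation}
\label{eq:def}
\dd^T\hh=1,
\qquad
\Sig\,\dd=\hh/I .
\end{equation}
In this form they also apply to singular covariances with finite information (Methods, Sec.~\ref{sec:conventions}). We need three instances:
\begin{equation}
\label{eq:table}
\begin{array}{l|c|c|c|l}
 & \text{signal} & \text{covariance} & \text{information} & \text{decoder and its error}\\ \hline
\text{first layer} & \fp & \Sigx & I_x & \uu,\quad a=\uu^T\xxi\\
\text{second layer, }\xxi=0 & \WW\fp & \Sige & I_\eta & \vv,\quad b=\vv^T\eeta\\
\text{second layer} & \WW\fp & \WW\Sigx\WW^T+\Sige & I_y & \ww,\quad c=\ww^T(\WW\xxi+\eeta)
\end{array}
\end{equation}
The problem is to maximize $I_y$ over $\Sigx$, with $I_x$ held at a prescribed value $J$.

\subsection{Geometry of the three decoding errors}

Our proof rests on the identity
\begin{equation}
\label{eq:identity}
\boxed{\;\frac1{I_y}-\frac1{I_x}-\frac1{I_\eta}=\Var[\,c-a-b\,]\;}
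\end{equation}
which holds whenever $I_x$ is finite (Methods, Sec.~\ref{sec:identity}). Geometrically, with covariance as the inner product, $a$ and $b$ are perpendicular, and $a+b$ is the projection of $c$ onto the plane they span. Equation~\eqref{eq:identity} is then Pythagoras' theorem. The part of $c$ that sticks out of the plane is the error that a better choice of $\Sigx$ would have avoided.

As an illustration, take two cells with
\[
\fp=\begin{pmatrix}1\\0\end{pmatrix},
\qquad
\WW=\Sige=\id,
\qquad
\Sigx=\begin{pmatrix}1+t^2&t\\ t&1\end{pmatrix}.
\]
Here $I_x=I_\eta=1$ for every $t$. The decoder $\uu=(1,-t)^T$ uses the second cell to cancel shared noise, while $\vv=(1,0)^T$ ignores that cell. Faced with both noise sources, the decoder compromises at $\ww=(1,-t/2)^T$. Thus $c-a-b=t(\xi_2-\eta_2)/2$, and $1/I_y=2+t^2/2$. The more $\uu$ and $\vv$ disagree, the more fragile the code.

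\subsection{The optimal noise structures}

In general, the relevant comparison is with the downstream decoder $\vv$, expressed as a readout of the first layer:
\begin{equation}
\label{eq:z}
\zz\equiv\WW^T\vv=\frac{\WW^T\Sige^{-1}\WW\fp}{I_\eta},
\qquad
\zz^T\fp=1 .
\end{equation}
This vector does not depend on $\Sigx$. We write $\PP$ for the orthogonal projection onto the directions perpendicular to $\fp$.

\begin{theorem}
In the model of Sec.~\ref{sec:setup}, fix $0<J<\infty$.
\begin{enumerate}
\item[(i)] Every covariance $\Sigx$ with $I_x=J$ satisfies
\begin{equation}
\label{eq:bound}
I_y\le\frac{J}{1+J/I_\eta}.
\end{equation}
\item[(ii)] Call $\Sigx$ optimal if $I_x=J$ and equality holds in Eq.~\eqref{eq:bound}. A positive semi-definite $\Sigx$ is optimal if and only if
\begin{equation}
\label{eq:criterion}
\Sigx\,\zz=\fp/J .
\end{equation}
\item[(iii)] Suppose that $\Sigy\equiv(\WW^T\Sige^{-1}\WW)^{-1}$ exists. Then every positive semi-definite matrix of the form
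\begin{equation}
\label{eq:family}
\Sigx=\frac{\alpha}{J}\,I_\eta\Sigy+\frac{1-\alpha}{J}\,\fp\fpT+\Sigy\PP\MM\PP\Sigy ,
\end{equation}
with $\alpha$ real and $\MM$ symmetric, is optimal.
\item[(iv)] Pure differential correlations, $\Sigx=\fp\fpT/J$, are optimal for every $\WW$ and $\Sige$ allowed by the model. No other covariance has this property, even if only circuits with $\WW=\id$ are considered.
\end{enumerate}
\end{theorem}

With $\MM=0$, Eq.~\eqref{eq:family} is the family in Eq.~(7) of~\cite{zyl17}. It gives differential correlations at $\alpha=0$ and the matched covariance at $\alpha=1$. The larger family in their Eq.~(46), indexed by a symmetric matrix $\boldsymbol{\Omega}$, is the case $\MM=-\kappa^2(\boldsymbol{\Omega}+\kappa\PP\Sigy\PP)^{-1}$ with $\kappa=\alpha I_\eta/J$. The right side of Eq.~\eqref{eq:bound} is the maximum given in their Eq.~(10). Part (ii) says what all the optima have in common: the readout preferred by the downstream noise is also a decoder for the first layer.

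\section{Discussion}

We obtained the optimal covariances for a linear circuit by expanding one variance and asking when it vanishes. The derivation in~\cite{zyl17} transfers the downstream noise to the first layer, differentiates a matrix Lagrangian, solves for $\Sigx^{-1}$, inverts the solution, and then evaluates $I_y$. That calculation locates stationary points, and it reaches differential correlations as a singular limit; a separate monotonicity argument in their Sec.~4.3 also treats that limit. Equation~\eqref{eq:identity} replaces all of these steps. It shows directly that the maximum is global, and it needs neither $\Sigx$ nor $\WW^T\Sige^{-1}\WW$ to be invertible.

The classical arguments are already short, so the saving over them is smaller. Along Bellman's route, one proves that $1/I$ is the minimum of $\kk^T\Sig\kk$ subject to $\kk^T\hh=1$, applies this to the three covariances, and then characterizes the minimizers to settle equality. The argument of Kagan et al.\ likewise needs an optimality theorem and a uniqueness theorem. Our proof is related to both, but has no such preliminary step. It never uses the fact that a decoder minimizes anything, and its only inequality is that one variance is nonnegative. We do not claim the bound itself as new. Nor is the substitution we use new: it expresses the classical fact that the covariance of an efficient estimator with another unbiased estimator equals its own variance~\cite{fisher25}. The same fact underlies tests of optimal decoding based on choice correlations~\cite{haefner13,pitkow15}.

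Zylberberg et al.\ also studied nonlinear gain functions, using approximations and simulations. Those findings lie outside the theorem proved here. In that setting the effective weights and effective downstream noise depend on $\Sigx$, so $I_\eta$ is no longer a constant of the optimization.

\section{Methods}

Angle brackets denote averages over trials. The material is arranged as follows.
\begin{itemize}
\item Sec.~\ref{sec:identity}: the identity, and part (i) of the theorem.
\item Sec.~\ref{sec:optima}: parts (ii)--(iv).
\item Sec.~\ref{sec:conventions}: a check that our definitions agree with the usual ones.
\end{itemize}

\subsection{Information in the output layer}
\label{sec:identity}

Let $\nn$ be zero-mean noise with covariance $\Sig$, and let $\dd$ and $I$ satisfy Eq.~\eqref{eq:def}. For any $\kk$ with $\kk^T\hh=1$,
\begin{equation}
\label{eq:sub}
\av{(\kk^T\nn)(\dd^T\nn)}=\kk^T\Sig\,\dd=1/I .
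\end{equation}
Taking $\kk=\dd$ gives $\av{a^2}=1/I_x$, $\av{b^2}=1/I_\eta$ and $\av{c^2}=1/I_y$. Next, write $c=(\WW^T\ww)^T\xxi+\ww^T\eeta$. Because $\ww^T\WW\fp=1$, we may take $\kk=\WW^T\ww$ in the first row of Eq.~\eqref{eq:table} and $\kk=\ww$ in the second. Since $\xxi$ and $\eeta$ are uncorrelated, we get $\av{ca}=1/I_x$, $\av{cb}=1/I_\eta$ and $\av{ab}=0$. Therefore
\[
\av{(c-a-b)^2}
=\frac1{I_y}+\frac1{I_x}+\frac1{I_\eta}-\frac2{I_x}-\frac2{I_\eta},
\]
which is Eq.~\eqref{eq:identity}. The left side is nonnegative, and part (i) follows.

\subsection{Identifying the optimal covariance matrices}
\label{sec:optima}

\paragraph{Part (ii).}
If $\Sigx$ is optimal, Eq.~\eqref{eq:identity} gives $c=a+b$ with probability one. Multiplying by $\eeta$ and averaging yields $\Sige\ww=\Sige\vv$, so $\ww=\vv$. Multiplying by $\xxi$ and averaging then yields $\Sigx\zz=\Sigx\uu=\fp/J$.

Conversely, suppose $\Sigx\zz=\fp/J$. Since $\zz^T\fp=1$, Eq.~\eqref{eq:def} says that $I_x=J$. Moreover,
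\[
(\WW\Sigx\WW^T+\Sige)\,\vv=\WW\Sigx\zz+\Sige\vv=\Big(\frac1J+\frac1{I_\eta}\Big)\WW\fp .
\]
Since $\vv^T\WW\fp=1$, Eq.~\eqref{eq:def} says that $1/I_y=1/J+1/I_\eta$.

\paragraph{Part (iii).}
By Eq.~\eqref{eq:z}, both $I_\eta\Sigy$ and $\fp\fpT$ send $\zz$ to $\fp$, and so $\PP\Sigy\zz=0$. Hence every matrix in Eq.~\eqref{eq:family} sends $\zz$ to $\fp/J$.

\paragraph{Part (iv).}
The matrix $\fp\fpT/J$ satisfies Eq.~\eqref{eq:criterion} for every circuit, because $\zz^T\fp=1$. For uniqueness, take any $\kk$ with $\kk^T\fp=1$, and set $\WW=\id$ and $\Sige^{-1}=\kk\kk^T+\PP$. This matrix is positive definite, since $\PP$ vanishes only on multiples of $\fp$, and $\kk^T\fp\ne0$. For this circuit $\Sige^{-1}\fp=\kk$, so $I_\eta=1$ and $\zz=\kk$. A covariance that is optimal for all these circuits thus satisfies $(\Sigx-\fp\fpT/J)\,\kk=0$ whenever $\kk^T\fp=1$. Such vectors $\kk$ span the whole space, so $\Sigx=\fp\fpT/J$. \qed

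\subsection{Agreement with the usual definitions}
\label{sec:conventions}

\paragraph{Singular covariances.}
Equation~\eqref{eq:def} determines $I$ even if it does not determine $\dd$: two solutions $(\dd,I)$ and $(\tilde\dd,\tilde I)$ satisfy $1/I=\tilde\dd^T\Sig\,\dd=1/\tilde I$. Any choice of $\dd$ may be used above. If $\hh=\Sig\qq$ for some $\qq$, a solution is $I=\qq^T\Sig\qq>0$ and $\dd=\qq/I$. This is the usual formula for $I$, with a pseudoinverse in place of the inverse. In particular, $\Sigx=\fp\fpT/J$ has $I_x=J$, as in~\cite{zyl17}. If $\hh$ is not in the range of $\Sig$, some null vector of $\Sig$ is not perpendicular to $\hh$, and it reads out the signal with no noise. The information is then infinite, a case excluded by the constraint $I_x=J$.

\paragraph{Output information.}
When $\Sigy$ exists, Ref.~\cite{zyl17} expresses $I_\eta$ and $I_y$ in terms of it. The formula $I_\eta=\fpT\Sigy^{-1}\fp$ is immediate. For $I_y$, multiply the equation $(\WW\Sigx\WW^T+\Sige)\ww=\WW\fp/I_y$ on the left by $\Sigy\WW^T\Sige^{-1}$ to obtain
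\[
(\Sigx+\Sigy)\,\WW^T\ww=\fp/I_y .
\]
As $(\WW^T\ww)^T\fp=1$, this gives $I_y=\fpT(\Sigx+\Sigy)^{-1}\fp$, which is their Eq.~(3b) for linear gain.

\end{document}
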